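\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{setting}[theorem]{Setting}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\fG}{\mathfrak{G}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\Rect}{\mathfrak{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}

\title{A short convergence proof for stochastic gradient descent\\
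in the training of shallow ReLU networks\\
with constant target functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Jentzen and Riekert showed that stochastic gradient descent (SGD), run on i.i.d.\ inputs with small non-summable learning rates, drives the risk of a ReLU network with one hidden layer to zero whenever the target function is constant. In this article we give a short self-contained proof of their theorem, under a weaker restriction on the learning rates. An affine change of the parameters turns SGD into a least mean squares recursion, along which the Euclidean norm does not increase. A telescoping sum then bounds the risk at every step by the tail of a convergent series. This yields almost sure convergence and $L^1$-convergence at once.
\end{abstract}

\tableofcontents

\section{Introduction}

Artificial neural networks (ANNs) are usually trained by some form of stochastic gradient descent (SGD). With the rectified linear unit (ReLU) as activation function, the risk to be minimized is in general neither convex nor differentiable. Classical convergence theorems for gradient methods, such as those in Bertsekas \& Tsitsiklis~\cite{BT}, therefore do not apply.

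Constant target functions form a class of problems for which convergence of the risk to zero is nevertheless known, at every width of the network. Cheridito et al.~\cite{CJRR} treated deterministic gradient descent (GD) with uniformly distributed one-dimensional inputs, and they discovered a Lyapunov function for the dynamics. Jentzen \& Riekert~\cite{JR} proved convergence for SGD with varying learning rates and an arbitrary input distribution on a cube. They combine this Lyapunov function with a proof by contradiction, adapted from Lei et al.~\cite{LHLT}, which examines the successive crossings of an interval by the risk. For an extension to deep ANNs, based on a layerwise weighted Lyapunov function, we refer to Hutzenthaler et al.~\cite{HJPRS}.

The purpose of this article is to give a simpler proof of the main result of~\cite{JR}, namely \cite[Theorem~3.12]{JR}. We restate it in full as Theorem~\ref{thm:intro} below, after a few words on the notation.

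The ANNs have $d$ input neurons, $H$ hidden neurons, and one output neuron. We write a parameter vector as $\phi=(W,v,c)$. The $i$-th row of the matrix $W$ holds the $d$ weights and then the bias of the $i$-th hidden neuron, $v$ is the vector of output weights, and $c$ is the output bias. This differs from the parametrization in~\cite{JR} only by a permutation of the coordinates. Throughout, $\norm{\cdot}$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and scalar product (the Frobenius ones for matrices), scalar functions act on vectors componentwise, and $\bar x=(x_1,\dots,x_d,1)^\top$ for $x\in\R^d$. The number $\xi$ is the value of the target function, $\gamma_n$ is the $n$-th learning rate, and $M_n$ is the size of the $n$-th mini-batch. As in~\cite{JR}, gradients are defined through differentiable approximations $\Rect_r$ of the ReLU function $\Rect_\infty$.

\begin{theorem}[Jentzen \& Riekert]\label{thm:intro}
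Let $d,H\in\N$, $\xi,a\in\R$, $b\in(a,\infty)$, put $\fd=dH+2H+1$ and $A=(d+1)\max\{a^2,b^2,1\}$, and identify $\R^\fd$ with $\R^{H\times(d+1)}\times\R^H\times\R$. Let $\Rect_r\in C^1(\R,\R)$, $r\in\N$, be such that for every $t\in\R$
\begin{equation}\label{eq:relu}
\lim_{r\to\infty}\Rect_r(t)=\Rect_\infty(t):=\max\{t,0\}
\qquad\text{and}\qquad
\lim_{r\to\infty}\Rect_r'(t)=\one_{(0,\infty)}(t).
\end{equation}
Let $X^{n,m}$, $n,m\in\N_0$, be i.i.d.\ $[a,b]^d$-valued random variables on a probability space $(\Omega,\mathcal F,\P)$, let $(M_n)_{n\in\N_0}\subseteq\N$, and for $\phi=(W,v,c)\in\R^\fd$, $x\in\R^d$, $r\in\N\cup\{\infty\}$, $n\in\N_0$ put
\begin{equation}\label{eq:risks}
\begin{gathered}
\cN^\phi_r(x)=c+\langle v,\Rect_r(W\bar x)\rangle,
\qquad
\cL(\phi)=\E\bigl[(\cN^\phi_\infty(X^{0,0})-\xi)^2\bigr],\\
\fL^n_r(\phi)=\frac1{M_n}\sum_{m=1}^{M_n}\bigl(\cN^\phi_r(X^{n,m})-\xi\bigr)^2,
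\qquad
\fG^n(\phi)=\lim_{r\to\infty}(\nabla\fL^n_r)(\phi)
\end{gathered}
\end{equation}
(the limit always exists, see Lemma~\ref{lem:sgd}). Let $(\gamma_n)_{n\in\N_0}\subseteq[0,\infty)$, let $\Theta_0$ be an $\R^\fd$-valued random variable independent of $(X^{n,m})_{n,m\in\N_0}$, and define recursively
\begin{equation}\label{eq:sgd}
\Theta_{n+1}=\Theta_n-\gamma_n\fG^n(\Theta_n).
\end{equation}
Put $V(\phi)=\norm{\phi}^2+(c-2\xi)^2$, let $\delta\in(0,1)$, and suppose that $\sum_{n=0}^\infty\gamma_n=\infty$ and that
\begin{equation}\label{eq:JRcondition}
\P\bigl(\gamma_n[AV(\Theta_0)+1]\le\delta\bigr)=1\qquad\text{for all }n\in\N_0.
\end{equation}
Then
\begin{enumerate}[label=(\roman*)]
\item\label{it:bounded} $\sup_{n\in\N_0}\norm{\Theta_n}$ is $\P$-a.s.\ bounded by a deterministic real number,
\item\label{it:as} $\lim_{n\to\infty}\cL(\Theta_n)=0$ holds $\P$-a.s., and
\item\label{it:mean} $\lim_{n\to\infty}\E[\cL(\Theta_n)]=0$.
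\end{enumerate}
\end{theorem}

We obtain Theorem~\ref{thm:intro} in Corollary~\ref{cor:JR} as a special case of Theorem~\ref{thm:sgd}, in which $V$ is replaced by the smaller function $V/2-\xi^2$. The proof rests on two observations.

The first is that in the coordinates $y=(W/\sqrt2,\,v/\sqrt2,\,c-\xi)$ a single vector $h=h(\phi,x)$ describes both the error of the ANN at the input $x$ and the gradient step taken on that input. The error is $\langle h,y\rangle$, and the step is
\begin{equation}\label{eq:lms}
y\longmapsto y-2\gamma\langle h,y\rangle h.
\end{equation}
This is the least mean squares (LMS) rule of Widrow \& Hoff~\cite{WH} with target zero. The usual analysis of this rule consists of expanding a square (cf., e.g., Cesa-Bianchi et al.~\cite{CLW}), and it is not affected by the dependence of $h$ on $y$. Since $V=2\norm{y}^2+2\xi^2$, the quantity which decreases is the one found in~\cite{CJRR}, and \eqref{eq:lms} explains why it decreases. Behind \eqref{eq:lms} lies Euler's identity for homogeneous functions, a familiar tool for ReLU networks (cf., e.g., Du et al.~\cite{DHL}).

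The second observation is that the true risk $L_n=\cL(\Theta_n)$ and the mini-batch risk $\ell_n=\fL^n_\infty(\Theta_n)$ satisfy $L_n-L_{n+1}\le C\gamma_n(L_n+\ell_n)$ with a deterministic constant $C$. Summation leads to
\begin{equation}\label{eq:introtail}
L_n\le C\sum_{k=n}^\infty\gamma_k(L_k+\ell_k),
\end{equation}
where the series has finite expectation. This one inequality gives both \ref{it:as} and \ref{it:mean}. It replaces the crossing times and the argument by contradiction in~\cite{JR}, together with the uniform gradient bound, the Lipschitz estimate for the risk, and the dominated convergence step used there. Inequality~\eqref{eq:introtail} is a discrete analogue of the classical bound $f(t)^2\le\int_t^\infty(f(s)^2+f'(s)^2)\,\dd s$. For the use of Sobolev type estimates as direct alternatives to Barb\u{a}lat's lemma in control theory we refer to Farkas \& Wegner~\cite[Section~2]{FW}.

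None of the works cited above is needed in the proofs below.

\section{Deterministic estimates for gradient descent (GD) type processes}
\label{sec:gd}

This section contains no randomness. Its goal is Proposition~\ref{prop:gd}, which treats GD when the input distribution may change arbitrarily from step to step. The proof uses two properties of the ANNs in Setting~\ref{set:ann}: the linear representation in Lemma~\ref{lem:linear} and the Lipschitz estimate in Lemma~\ref{lem:lip}.

\subsection{Description of the ANNs and of the change of coordinates}

\begin{setting}\label{set:ann}
Let $d,H,\xi,a,b,\fd,A$ be as in Theorem~\ref{thm:intro}, so that $A\ge1$ and $\norm{\bar x}^2\le A$ for all $x\in[a,b]^d$. For $\phi=(W,v,c)\in\R^\fd$ and $x\in[a,b]^d$ let $D=D(\phi,x)$ be the diagonal matrix with diagonal $\one_{(0,\infty)}(W\bar x)$, so that $\Rect_\infty(W\bar x)=DW\bar x$, and put
\begin{equation}\label{eq:eg}
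e(\phi,x)=c-\xi+\langle v,\Rect_\infty(W\bar x)\rangle,
\qquad
g(\phi,x)=\bigl(Dv\bar x^\top,\,DW\bar x,\,1\bigr)\in\R^\fd,
\end{equation}
\begin{equation}\label{eq:Th}
T\phi=\Bigl(\frac{W}{\sqrt2},\frac{v}{\sqrt2},c-\xi\Bigr),
\qquad
h(\phi,x)=\Bigl(\frac{Dv\bar x^\top}{\sqrt2},\frac{DW\bar x}{\sqrt2},1\Bigr),
\qquad
\kappa(\phi)=1+A\norm{T\phi}^2.
\end{equation}
For every Borel probability measure $\nu$ on $[a,b]^d$ put
\begin{equation}
\cL_\nu(\phi)=\int e(\phi,x)^2\,\nu(\dd x)
\qquad\text{and}\qquad
\cG_\nu(\phi)=2\int e(\phi,x)\,g(\phi,x)\,\nu(\dd x).
\end{equation}
\end{setting}

\subsection{Linear representation and Lipschitz continuity of the error}

\begin{lemma}\label{lem:linear}
Assume Setting~\ref{set:ann} and let $\phi=(W,v,c)\in\R^\fd$, $x\in[a,b]^d$. Then
\begin{equation}
e(\phi,x)=\langle h(\phi,x),T\phi\rangle
\qquad\text{and}\qquad
\norm{h(\phi,x)}^2\le\kappa(\phi).
\end{equation}
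\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Both $\langle Dv\bar x^\top,W\rangle$ and $\langle DW\bar x,v\rangle$ equal $\langle v,\Rect_\infty(W\bar x)\rangle$, which gives the identity. Moreover, $\norm{h(\phi,x)}^2\le1+\frac12(\norm{v}^2+\norm{W}^2)\norm{\bar x}^2\le\kappa(\phi)$.
\end{proof}

\begin{lemma}\label{lem:lip}
Assume Setting~\ref{set:ann}, let $x\in[a,b]^d$, $K\in[1,\infty)$, and let $\phi=(W,v,c)$ and $\phi'=(W',v',c')$ satisfy $\max\{\kappa(\phi),\kappa(\phi')\}\le K$. Then
\begin{equation}
\abs{e(\phi,x)-e(\phi',x)}\le5\sqrt K\,\norm{T\phi-T\phi'}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
Since $\Rect_\infty$ is $1$-Lipschitz and vanishes at $0$, we have
\[
\abs{e(\phi,x)-e(\phi',x)}\le\abs{c-c'}+\sqrt A\,\norm{W}\,\norm{v-v'}+\sqrt A\,\norm{v'}\,\norm{W-W'}.
\]
By \eqref{eq:Th}, the factors $\sqrt A\norm{W}$ and $\sqrt A\norm{v'}$ are at most $\sqrt{2K}$, while $\abs{c-c'}$, $\norm{v-v'}/\sqrt2$, and $\norm{W-W'}/\sqrt2$ are at most $\norm{T\phi-T\phi'}$. The resulting constant is $1+4\sqrt K\le5\sqrt K$.
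\end{proof}

\subsection{Norm estimates and tail estimates for GD type processes}

\begin{prop}\label{prop:gd}
Assume Setting~\ref{set:ann}, let $K\in[1,\infty)$, $\delta\in(0,1)$, let $(\gamma_n)_{n\in\N_0}\subseteq[0,\delta/K]$ satisfy $\sum_{n=0}^\infty\gamma_n=\infty$, and let $\mu,\nu_0,\nu_1,\dots$ be Borel probability measures on $[a,b]^d$. Let $\theta_0\in\R^\fd$ satisfy $\kappa(\theta_0)\le K$, and for $n\in\N_0$ put $\theta_{n+1}=\theta_n-\gamma_n\cG_{\nu_n}(\theta_n)$, $\ell_n=\cL_{\nu_n}(\theta_n)$, and $L_n=\cL_\mu(\theta_n)$. Then
\begin{enumerate}[label=(\roman*)]
\item\label{it:norm} $\sup_{n\in\N_0}\kappa(\theta_n)\le K$ and $\sum_{n=0}^\infty\gamma_n\ell_n\le\frac{K}{4(1-\delta)}$, and
\item\label{it:tail} $L_n\le10K\sum_{k=n}^\infty\gamma_k(L_k+\ell_k)$ for all $n\in\N_0$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:gd}]
Write $y_n=T\theta_n$, $e_n=e(\theta_n,\cdot)$, and $h_n=h(\theta_n,\cdot)$. The linear part of the affine map $T$ sends $g$ to $h$, and $e_n=\langle h_n,y_n\rangle$ by Lemma~\ref{lem:linear}. The recursion therefore takes the LMS form
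\begin{equation}\label{eq:recursion}
y_{n+1}=y_n-2\gamma_nu_n,
\qquad\text{where}\qquad
u_n=\int\langle h_n,y_n\rangle\,h_n\,\dd\nu_n.
\end{equation}
Let $n$ be such that $\kappa(\theta_n)\le K$. We have $\langle u_n,y_n\rangle=\ell_n$, and Jensen's inequality and Lemma~\ref{lem:linear} give $\norm{u_n}^2\le\int e_n^2\norm{h_n}^2\,\dd\nu_n\le K\ell_n$. Expanding the square and using $\gamma_nK\le\delta$, we get
\begin{equation}\label{eq:square}
\norm{y_{n+1}}^2=\norm{y_n}^2-4\gamma_n\ell_n+4\gamma_n^2\norm{u_n}^2\le\norm{y_n}^2-4(1-\delta)\gamma_n\ell_n.
\end{equation}
In particular, $\kappa(\theta_{n+1})\le K$, so by induction these estimates hold for every $n\in\N_0$. Summing \eqref{eq:square} and using $\norm{y_0}^2\le K$ proves item~\ref{it:norm}.

Next, Lemma~\ref{lem:lip} and \eqref{eq:recursion} show that on $[a,b]^d$, for every $k\in\N_0$,
\[
\abs{e_k-e_{k+1}}\le5\sqrt K\cdot2\gamma_k\norm{u_k}\le10K\gamma_k\sqrt{\ell_k}.
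\]
The inequalities $s^2-t^2\le2s(s-t)$ and $2st\le s^2+t^2$ for $s,t\in\R$ hence yield
\[
e_k^2-e_{k+1}^2\le2\abs{e_k}\,\abs{e_k-e_{k+1}}\le10K\gamma_k(e_k^2+\ell_k).
\]
Integrating with respect to $\mu$ and summing over $n\le k<N$, we obtain for all $N>n$ that
\begin{equation}\label{eq:telescope}
L_n\le L_N+10K\sum_{k=n}^\infty\gamma_k(L_k+\ell_k).
\end{equation}
If the series diverges, item~\ref{it:tail} is trivial. If it converges, then $\inf_{N>n}L_N=0$ because $\sum_k\gamma_k=\infty$, and item~\ref{it:tail} follows from \eqref{eq:telescope}.
\end{proof}

When $\nu_n=\mu$ for all $n$, we have $\ell_n=L_n$, and Proposition~\ref{prop:gd} shows that the risk of deterministic GD tends to zero (cf.\ \cite[Theorem~2.16]{JR}). For SGD the equality $\ell_n=L_n$ holds in expectation, and this suffices.

\section{Convergence of the risks of SGD processes}
\label{sec:sgd}

In this section we apply Proposition~\ref{prop:gd} to each path of the SGD process, with $\nu_n$ the empirical distribution of the $n$-th mini-batch. Lemma~\ref{lem:sgd} places SGD in the framework of Section~\ref{sec:gd}, Theorem~\ref{thm:sgd} is the convergence result, and Corollary~\ref{cor:JR} recovers the statements of~\cite{JR}.

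\subsection{Description of the SGD processes}

\begin{setting}\label{set:sgd}
Assume Setting~\ref{set:ann} and let $\Rect_r$, $X^{n,m}$, $M_n$, $\cN_r$, $\cL$, $\fL^n_r$, $\fG^n$, $\gamma_n$, and $\Theta_n$ be as in the part of Theorem~\ref{thm:intro} which ends with \eqref{eq:sgd}. Let $\mu$ be the law of $X^{0,0}$, so that $\cL=\cL_\mu$. For $n\in\N_0$ let $\nu_n$ be the empirical distribution of $X^{n,1},\dots,X^{n,M_n}$, and put $\ell_n=\cL_{\nu_n}(\Theta_n)$ and $L_n=\cL(\Theta_n)$.
\end{setting}

\subsection{Generalized gradients and expectations of the empirical risks}

\begin{lemma}\label{lem:sgd}
Assume Setting~\ref{set:sgd} and let $n\in\N_0$. Then
\begin{enumerate}[label=(\roman*)]
\item\label{it:grad} for every $\phi\in\R^\fd$ the limit $\fG^n(\phi)$ exists on all of $\Omega$ and equals $\cG_{\nu_n}(\phi)$, and
\item\label{it:unbiased} $\E[\ell_n]=\E[L_n]$.
\end{enumerate}
\end{lemma}

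\begin{proof}[Proof of Lemma~\ref{lem:sgd}]
For $r\in\N$ the chain rule gives
\[
(\nabla\fL^n_r)(\phi)=2\int\bigl(\cN^\phi_r(x)-\xi\bigr)\bigl(\operatorname{diag}(\Rect_r'(W\bar x))\,v\bar x^\top,\ \Rect_r(W\bar x),\ 1\bigr)\,\nu_n(\dd x).
\]
The integral is a finite sum, and by \eqref{eq:relu} the integrand converges pointwise to $e(\phi,x)g(\phi,x)$. This proves item~\ref{it:grad}.

Since $e$ and $g$ are Borel measurable, item~\ref{it:grad} and \eqref{eq:sgd} show that $\Theta_n$ is a Borel function of $\Theta_0$ and the mini-batches with indices $k<n$. It is thus independent of each $X^{n,m}$, and Tonelli's theorem gives $\E[e(\Theta_n,X^{n,m})^2]=\E[\cL_\mu(\Theta_n)]$. Averaging over $m\in\{1,\dots,M_n\}$ proves item~\ref{it:unbiased}.
\end{proof}

\subsection{Almost sure convergence and convergence in mean}

\begin{theorem}\label{thm:sgd}
Assume Setting~\ref{set:sgd}, let $\delta\in(0,1)$, and suppose that $\sum_{n=0}^\infty\gamma_n=\infty$ and that
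\begin{equation}\label{eq:condition}
\P\bigl(\gamma_n\kappa(\Theta_0)\le\delta\bigr)=1\qquad\text{for all }n\in\N_0.
\end{equation}
Then items \ref{it:bounded}, \ref{it:as}, and \ref{it:mean} of Theorem~\ref{thm:intro} hold.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
The hypotheses and $\kappa\ge1$ imply $0<\sup_n\gamma_n\le\delta$. The deterministic number $K=\delta/\sup_n\gamma_n\in[1,\infty)$ satisfies $\gamma_n\le\delta/K$ for all $n$, and $\kappa(\Theta_0)\le K$ holds $\P$-a.s.\ by \eqref{eq:condition}. By Lemma~\ref{lem:sgd}\ref{it:grad}, Proposition~\ref{prop:gd} therefore applies to almost every path. In particular, $\P$-a.s.\ we have for all $n$ that
\[
\norm{\Theta_n}\le\sqrt2\,\norm{T\Theta_n}+\abs{\xi}\le\sqrt{2K}+\abs{\xi},
\]
which is item~\ref{it:bounded}. Now put $R_n=\sum_{k=n}^\infty\gamma_k(L_k+\ell_k)$. Tonelli's theorem, Lemma~\ref{lem:sgd}\ref{it:unbiased}, and Proposition~\ref{prop:gd}\ref{it:norm} give
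\[
\E[R_0]=\sum_{k=0}^\infty\gamma_k\E[L_k+\ell_k]=2\,\E\Bigl[\sum_{k=0}^\infty\gamma_k\ell_k\Bigr]\le\frac{K}{2(1-\delta)}<\infty.
\]
Hence $\E[R_n]$ and, $\P$-a.s., $R_n$ are tails of convergent series and tend to zero. Since $0\le L_n\le10KR_n$ holds $\P$-a.s.\ by Proposition~\ref{prop:gd}\ref{it:tail}, items \ref{it:as} and \ref{it:mean} follow.
\end{proof}

\begin{cor}\label{cor:JR}
Theorem~\ref{thm:intro} holds. It remains true if \eqref{eq:JRcondition} is replaced by the condition in \cite[Theorem~1.1 and Corollary~3.13]{JR} that $18B^5\gamma_n\le(1+\norm{\Theta_0})^{-2}$ holds $\P$-a.s.\ for all $n\in\N_0$, where $B=\max\{\abs{\xi},\abs{a},\abs{b},d\}$.
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:JR}]
From $c^2+(c-2\xi)^2=2(c-\xi)^2+2\xi^2$ we get $V(\phi)=2\norm{T\phi}^2+2\xi^2$. Thus $\kappa\le AV+1$, and \eqref{eq:JRcondition} implies \eqref{eq:condition}. Furthermore, $A\le2B^3$ and $\norm{T\phi}\le\norm{\phi}+\abs{\xi}\le B(1+\norm{\phi})$, so that $\kappa(\phi)\le3B^5(1+\norm{\phi})^2$. The second condition therefore implies \eqref{eq:condition} with $\delta=1/6$. In both cases Theorem~\ref{thm:sgd} applies.
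\end{proof}

We close by noting that Theorem~\ref{thm:sgd} fails for every $\delta>1$. Indeed, take $\gamma_n=1$ and $\Theta_0=(0,0,\xi+\varepsilon)$, where $\varepsilon>0$ and $1+A\varepsilon^2\le\delta$. Then \eqref{eq:condition} holds, but $\Theta_n=(0,0,\xi+(-1)^n\varepsilon)$ and $\cL(\Theta_n)=\varepsilon^2$ for all $n$.

\end{document}
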